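# The Minimax Sample Complexity of Identifying a Bandit Arm Relative to a Reward Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pulls are needed to find, with probability $1-\delta$, an arm whose mean is at most $\epsilon$ below the top $\rho$ fraction of $n$ arms, where $n$ may be infinite. Roy Chaudhuri and Kalyanakrishnan (2017) showed that $O(\rho^{-1}\epsilon^{-2}\log^2(1/\delta))$ pulls always suffice. We prove that the smallest sufficient budget is, up to universal constants,

$$\frac{\ln(1/\delta)}{2\epsilon^2}\left(\frac1{\sqrt\rho}+\ln\min\Big\{n,\ln\frac1\delta\Big\}\right)^2 .$$

The ratio of the optimal budget to this expression tends to $1$ as $n$, $1/\epsilon$ and $1/\delta$ grow, at arbitrary relative rates and uniformly in $\rho\le 1/2$. If only the expected number of pulls is constrained, the second term in the parentheses disappears.

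## 1 Introduction

In a stochastic multi-armed bandit, an experimenter learns about a collection of arms by pulling them and observing noisy rewards. When the collection is very large, finding its best arm is out of reach, and a natural substitute is an arm that competes with a given quantile of the means. This paper is about the number of pulls that this task requires in the worst case.

**Background.** Each arm $a$ in a set $\mathcal A$ yields independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_a$. An algorithm chooses its pulls adaptively, possibly at random, and eventually returns an arm. Roy Chaudhuri and Kalyanakrishnan (2017) posed the following two problems.

**Definition 1 (Q-F).** *There are $n$ arms, and $\alpha$ is the $m$-th largest mean. Given $n,m,\epsilon,\delta$, return an arm with mean at least $\alpha-\epsilon$, with probability at least $1-\delta$.*

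**Definition 2 (Q-P).** *Arms can be drawn from a distribution $P_{\mathcal A}$, and $\alpha=\inf\{x:P_{\mathcal A}\{\mu_a\le x\}\ge1-\rho\}$. Given $\rho,\epsilon,\delta$, return an arm with mean at least $\alpha-\epsilon$, with probability at least $1-\delta$.*

To treat both at once, we set $\rho=m/n$ in Q-F and $n=\infty$ in Q-P. In either problem, a randomly drawn arm (uniform, in Q-F) has mean at least $\alpha$ with probability at least $\rho$. Write

$$L=\ln\frac1\delta,\qquad R=\frac1{\sqrt\rho},\qquad \Lambda=\ln\min\{n,L\},\qquad \Phi=\frac{L}{2\epsilon^2}(R+\Lambda)^2 .$$

The main theorem of that paper (Theorem 3.1, with Corollary 3.2) gives algorithms that never exceed $O(L^2/(\rho\epsilon^2))$ pulls. Its lower bound is $\Omega(L/(\rho\epsilon^2))$.

**Problem statement.** Fix the parameters of either problem. Let $B^*$ be the least $B$ such that some algorithm solves every instance and never makes more than $B$ pulls. Let $E^*\le B^*$ be the corresponding infimum when the bound applies to the expected number of pulls on each instance. We seek both quantities. Unless stated otherwise, $\rho\le1/2$, $\epsilon\le1/8$ and $\delta\le1/16$.

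**Contributions.**

1. We show that $B^*=\Theta(\Phi)$ for both problems, throughout this range (Theorems 3.4 and 3.9).
2. We find the leading constant. For every $\eta>0$ there is an $M$ such that
$$(1-\eta)\Phi\le B^*\le(1+\eta)\Phi\qquad\text{whenever }\min\{n,1/\epsilon,1/\delta\}\ge M$$
(Theorems 3.6 and 3.9). Thus the cost of locating rare good arms and the cost of committing to one arm combine by adding their square roots.
3. We show that $E^*=\Theta(L/(\rho\epsilon^2))$, and that $E^*=(1+o(1))L/(2\rho\epsilon^2)$ as $\rho,\epsilon,\delta\to0$ (Theorem 4.1).

## 2 Related Work

Aziz et al. (2018) gave instance-dependent bounds for Q-P, again quadratic in $L$. Roy Chaudhuri and Kalyanakrishnan (2019) lowered the worst-case bound to $O(\epsilon^{-2}(L/\rho+L^2))$; see also Ren, Liu, and Shroff (2019). Zhao et al. (2023) analysed Sequential Halving on Q-F, and their error bound yields a budget of
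$$O\Big(\frac{n}{m\epsilon^2}\,(m+L+\log\log n)\log^2(2m)\log n\Big).$$

The closest work is that of Gong and Sellke (2023). They solve Q-P with $O(L\log(1/\rho)/(\rho\epsilon^2))$ pulls in expectation. Building on Grossman and Moshkovitz (2016), they also show that the optimal budget is asymptotic to an explicit multiple of $L\ln^2L$ when $\delta\to0$ with $\rho$ and $\epsilon$ fixed. This holds for known $\alpha$, and under several conditions for unknown $\alpha$. Their constant depends on $\alpha$, and for fixed $\epsilon$ it is finer than ours. However, $\rho$ vanishes from their limit, and their lower bound does not concern finite instances.

At the other extreme, $m=1$, Hassidim, Kupfer, and Singer (2020) attain $(1+o(1))nL/(2\epsilon^2)$ when $\delta\ge1/n$, with a matching lower bound for elimination algorithms. Our formula agrees with both extremes and covers the range between them. When $R=\Lambda$, it is four times what either extreme suggests.

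Several of our ingredients are borrowed. Lemma 3.1 is the aggregate-regret guarantee of Zhou, Chen, and Li (2014), which we reprove for completeness. Our last stage is the Successive Rejects algorithm of Audibert, Bubeck, and Munos (2010), whose large deviations were studied by Wang, Tzeng, and Proutiere (2023); we analyse it using the classical Helmert contrasts. Abandoning an arm when a random walk crosses a barrier is standard in the search for a biased coin (Malloy, Tang, and Nowak 2013; Chandrasekaran and Karp 2014). Keeping a fallback for the case of many good arms follows Hassidim, Kupfer, and Singer (2020).

From Gong and Sellke (2023) we take two ideas: letting rewards decline with the logarithm of an arm's pull count in the lower bound, and testing candidates against an estimated quantile in Section 4. The order of $E^*$, though not its constant, can also be reached by combining their algorithm with the boosting step of Roy Chaudhuri and Kalyanakrishnan (2019).

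## 3 Matching Worst-Case Bounds

We work with lists of arms, treating repeated entries as distinct arms. Every subroutine call uses fresh pulls. For a list $S$, let $\bar\mu(S)$ be the average of its means, $\mu_{(r)}(S)$ the $r$-th largest mean, and $\bar\mu_r(S)$ the average of the $r$ largest means. Constants in $O(\cdot)$ are universal, and those in $O_\eta(\cdot)$ depend only on $\eta$.

We use three standard facts.

- Hoeffding's lemma: $\mathbb Ee^{c(X-\mathbb EX)}\le e^{c^2/8}$ for $X\in[0,1]$.
- The Chernoff bound: a binomial variable with mean at least $M$ falls below $(1-\eta)M$ with probability at most $e^{-\eta^2M/2}$.
- If $X_i\in[0,1]$ has conditional mean $p_i$ given the past, and $c_i$ is determined by the past, then Hoeffding's lemma and Ville's inequality give, for $u,w>0$,

$$\mathbb P\Big\{\exists t:\ \sum_{i\le t}c_i(X_i-p_i)\ge u+w\sum_{i\le t}c_i^2\Big\}\le e^{-8uw}.\tag{1}$$

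### 3.1 Algorithm $\mathcal R_1$: the optimal order

Our first algorithm builds a short list with a high average mean, and then extracts one arm that is nearly as good as this average.

**Lemma 3.1.** *Let $1\le r\le|A|$, $\xi\in(0,1]$ and $\ell\ge1$. There is a procedure $\mathrm{TOP}(A,r,\xi,\ell)$ that makes $O(|A|\xi^{-2}(1+\ell/r))$ pulls and returns a sublist $S$ of size $r$. With probability at least $1-e^{-\ell}$, we have $\bar\mu(S)\ge\bar\mu_r(A)-\xi$.*

**Proof.** Let $A_0=A$. While $k=|A_i|>r$, set $z_i=(\xi/15)(4/5)^i$ and pull each arm of $A_i$ exactly $t_i=\lceil z_i^{-2}(1+(\ell+i+2)/r)\rceil$ times. Let $A_{i+1}$ consist of the $k'=\max\{r,\lceil k/2\rceil\}$ arms that are empirically best in this round. Every executed round has $k\le2|A|/2^i$. The pull bound follows because $(25/16)/2<1$.

Let $e_a$ be the estimation error of arm $a$ in round $i$. For a fixed $U\subseteq A_i$ with $|U|\ge r$, Hoeffding's inequality and a union bound over signs give
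$$\mathbb P\Big\{\sum_{a\in U}|e_a|>z_i|U|\Big\}\le2^{|U|}e^{-2t_iz_i^2|U|}\le e^{-\ell-i-2}.$$
Apply this to $A_i$ and to the list $G$ of its $r$ best arms. Over all rounds, the failure probability is below $e^{-\ell}$.

Suppose no failure occurs. Let $D=G\setminus A_{i+1}$ have size $d\ge1$ (if $d=0$ the round loses nothing), and let $K=A_{i+1}\setminus G$. Then $|K|=k'-r+d\ge d$ and $d/|K|\le r/k'$. Replace $D$ in $G$ by the $d$ best arms of $K$. Each arm of $K$ did at least as well empirically as each arm of $D$, so
$$r\big(\bar\mu_r(A_i)-\bar\mu_r(A_{i+1})\big)\le\sum_D\mu_a-\frac d{|K|}\sum_K\mu_a\le\sum_G|e_a|+\frac r{k'}\sum_{A_i}|e_a|\le3rz_i .$$
Finally, $\sum_i3z_i\le\xi$. ∎

The next procedure accepts either a list $A$ with a rank $r$, or an instance of Q-P. In the first case put $p=r/|A|$ and $q=\mu_{(r)}(A)$. In the second put $p=\rho$, $q=\alpha$ and $|A|=\infty$.

**Lemma 3.2.** *For $\xi\in(0,1]$, there is a procedure $\mathrm{SHORTLIST}$ that makes $O(L/(p\xi^2))$ pulls. It returns a list $S$ with $1\le|S|\le\min\{|A|,10L\}$ and a number $v\le1+2\xi$. With probability at least $1-3\delta^2$,*
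$$q\le v\le\bar\mu(S)+3\xi .$$

**Proof.** Let $r_0=\lceil8L\rceil$. For a list with $r\le r_0$, take $S=\mathrm{TOP}(A,r,\xi,2L)$. Otherwise draw a list $A'$ of $\lceil2r_0/p\rceil$ independent arms, uniformly from $A$ or from $P_{\mathcal A}$, and take $S=\mathrm{TOP}(A',r_0,\xi,2L)$. By the Chernoff bound, $\mu_{(r_0)}(A')\ge q$ except with probability $\delta^2$. In both cases, therefore, $\bar\mu(S)\ge q-\xi$ except with probability $2\delta^2$.

Now make $\lceil2L/\xi^2\rceil$ pulls, each of an independent uniform arm of $S$. Their average is within $\xi$ of $\bar\mu(S)$ except with probability $\delta^2$. Let $v$ be this average plus $2\xi$. Lemma 3.1 gives the pull bound. ∎

Put $H=1+\ln\min\{n,10L\}$, so that $\Lambda\le H\le\Lambda+4$.

> **Algorithm 1: $\mathrm{FINISH}(S,\xi,b)$**
>
> 1. Set $k=\lceil|S|/H^{3/2}\rceil$ and $S'=\mathrm{TOP}(S,k,\xi,2L)$.
> 2. For $j=k,k-1,\dots,2$: bring each surviving arm of $S'$ to a total of $t_j=\lceil b/j\rceil$ pulls made in Step 2. Then discard an arm with the lowest empirical mean.
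> 3. Return the remaining arm $o$.

**Lemma 3.3.** *Let $1\le|S|\le\min\{n,10L\}$, $\xi\in(0,1]$ and $b>0$. Then $\mathrm{FINISH}$ makes at most $bH+O(LH^{3/2}/\xi^2)$ pulls. There is an event $\mathcal T$ of probability at least $1-\delta^2$ such that, for all $\gamma>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,e^{\gamma(\bar\mu(S)-\mu_o)}\big]\le\exp\Big(\gamma\xi+\frac{10L}{\sqrt H}+\frac{\gamma^2H}{8b}\Big).$$

**Proof.** Step 1 costs $O(LH^{3/2}/\xi^2)$ pulls. Step 2 is empty if $k=1$, and otherwise costs $t_2+\sum_{j=2}^kt_j\le bH+k$. Let $\mathcal T$ be the event that TOP succeeds, on which $\bar\mu(S')\ge\bar\mu(S)-\xi$.

Condition on $S'$ and generate all rewards for Step 2 in advance. Fix a labelling $1,\dots,k$ of $S'$, and let $\hat\mu_i(t)$ be the average of the first $t$ rewards of arm $i$. Define
$$D_j=\frac1{j-1}\sum_{i<j}\hat\mu_i(t_j)-\hat\mu_j(t_j),\qquad Z=\sum_{j=2}^k\frac{D_j}j .$$
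If $M_j$ is the average of $\mu_1,\dots,\mu_j$, then $\mathbb ED_j/j=M_{j-1}-M_j$. Hence $\mathbb EZ=\mu_1-\bar\mu(S')$.

The $t$-th reward of arm $i$ has coefficient $f_j(i)\mathbf 1\{t\le t_j\}/t_j$ in $D_j$. Here $f_j(i)$ equals $1/(j-1)$ for $i<j$, equals $-1$ for $i=j$, and vanishes for $i>j$. For $j<j'$, the vector $f_{j'}$ is constant on the support of $f_j$, whose entries sum to zero. The coefficient vectors of the $D_j$ are therefore orthogonal, and the squared coefficients of $Z$ sum to
$$\sum_{j=2}^k\frac1{j(j-1)t_j}\le\frac1b\sum_{j=2}^k\frac1{j-1}\le\frac Hb .$$
By Hoeffding's lemma, $\mathbb Ee^{\gamma(Z-\mathbb EZ)}\le e^{\gamma^2H/(8b)}$.

On the event that arms $k,k-1,\dots,2$ are discarded in that order, every $D_j$ is nonnegative. On that event, $\bar\mu(S')-\mu_o=-\mathbb EZ\le Z-\mathbb EZ$. Summing over the $k!$ labellings gives
$$\mathbb Ee^{\gamma(\bar\mu(S')-\mu_o)}\le k!\,e^{\gamma^2H/(8b)}.$$
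It remains to note that $\ln k!\le(k-1)\ln k\le10L/\sqrt H$. ∎

Algorithm $\mathcal R_1$ applies SHORTLIST to the given instance with $\xi=\epsilon/8$, using rank $m$ for Q-F. It returns $\mathrm{FINISH}(S,\epsilon/8,24LH/\epsilon^2)$.

**Theorem 3.4.** *$\mathcal R_1$ solves Q-F and Q-P, and never makes more than $O(\Phi)$ pulls.*

**Proof.** The number of pulls is $O(L(R^2+H^2)/\epsilon^2)=O(\Phi)$. If SHORTLIST succeeds, a mistake requires $\bar\mu(S)-\mu_o>5\epsilon/8$. Apply Lemma 3.3 with $\gamma=48L/\epsilon$, followed by Markov's inequality. The mistake probability is at most
$$3\delta^2+\delta^2+e^{-30L+6L+10L+12L}=5\delta^2\le\delta .\qquad∎$$

### 3.2 Algorithm $\mathcal R_2$: the optimal constant

To reach the constant, we replace SHORTLIST by a sequential screening step. We control its loss through an exponential moment, so that screening and FINISH can share one mistake probability. Giving each stage its own tolerance and applying a union bound would be wasteful when $R$ and $\Lambda$ are comparable.

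Fix $\eta\in(0,1/10]$, assume $\epsilon\le\eta^4$, and let $s\in[\eta\epsilon,\epsilon]$. Choose $\zeta\in(0,\eta]$, depending only on $\eta$, with $5\zeta\ln(e/\zeta)\le\eta^3$. Set
$$\xi=\eta\epsilon,\qquad\gamma=\frac{2L}\epsilon,\qquad\nu=\zeta\eta^3,\qquad\beta=\frac{\eta\nu}2,\qquad m_0=\Big\lceil\frac{4L}{\eta^2}\Big\rceil .$$

> **Algorithm 2: $\mathrm{SCREEN}(s)$**
>
> 1. For Q-F with $m\le m_0$, set $A=\mathcal A$ and $m'=m$. Otherwise let $A$ consist of $\lceil m_0/((1-\eta)\rho)\rceil$ independently drawn arms, and set $m'=m_0$. Write $n'=|A|$.
> 2. Obtain $(S_0,\theta)$ from SHORTLIST on $A$, with rank $\lceil\beta n'\rceil$ and accuracy $\xi$.
> 3. Set
> $$h=\frac{\gamma}{8(1-\eta)m'},\qquad N=\frac1{(1-\eta)^2}\Big(\frac{n'(h+2)}s+\frac L{4\eta s^2}\Big),\qquad\tau=\Big\lceil\frac N{\nu n'}\Big\rceil .$$
> Pull the arms of $A$ one after another. An arm's *deficit* is the sum of $\theta+s-X$ over its rewards $X$ in this step. Drop the arm once its deficit reaches $h$. If it completes $\tau$ pulls without being dropped, add it to a list $K$ and move on. End the step early if another pull would bring its total above $N$.
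> 4. Let $r=\lceil\zeta m'\rceil$. If $|K|\ge r$, obtain $(S_1,v_1)$ from SHORTLIST on $K$, with rank $r$ and accuracy $\xi$.
> 5. Return $(S_1,v_1)$ if it exists and $v_1>\theta$. Otherwise return $(S_0,\theta)$.

**Lemma 3.5.** *$\mathrm{SCREEN}(s)$ makes at most*
$$(1+O(\eta))\frac L{4\rho\epsilon s}+O_\eta\Big(\frac L{\epsilon^2}\Big)$$
*pulls, and returns $(S,v)$ with $1\le|S|\le\min\{n,10L\}$. There is an event $\mathcal G$ of probability at least $1-8\delta^2$ on which $\bar\mu(S)\ge v-3\xi$, and*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\gamma(\alpha-v)}\big]\le2e^{\gamma s+\eta L}.$$

**Proof.** *Pulls and size.* We have $m'\le5L/\eta^2$ and $n'/m'\le(1+2\eta)/\rho$. Hence $h\ge\eta^2/(20\epsilon)\ge1/(2\eta)$, so that $h+2\le(1+4\eta)h$. It follows that $N$ obeys the stated bound.

Step 2 costs $O_\eta(L/\epsilon^2)$. Since $|K|\le N/\tau\le\nu n'$, Step 4 costs $O(\nu L/(\zeta\rho\xi^2))=O(\eta L/(\rho\epsilon s))$. The bound on $|S|$ follows from Lemma 3.2, because Step 1 draws arms only when $n>10L$.

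*Step 3 is unlikely to end early.* Consider the version of Step 3 without the limit $N$, run on the same reward sequences. Let $N_0$ be its number of pulls of arms with mean at most $\theta$. By (1), except with probability $\delta^2$, these pulls satisfy
$$\sum(X-\mu_a)\le\eta sN_0+\frac L{4\eta s}.\tag{2}$$
Let $\mathcal G$ be the event that (2) holds, that $\mu_{(m')}(A)\ge\alpha$, and that every call to SHORTLIST succeeds. The Chernoff bound shows that the second condition fails with probability at most $\delta^2$. Thus $\mathbb P(\mathcal G)\ge1-8\delta^2$, and $\bar\mu(S)\ge v-3\xi$ on $\mathcal G$.

One pull raises a deficit by at most $2$, so no deficit exceeds $h+2$. Summing the deficits of the arms with mean at most $\theta$, we obtain on $\mathcal G$
$$n'(h+2)\ge(1-\eta)sN_0-\frac L{4\eta s}.$$
This says that $N_0\le(1-\eta)N$. Also $\theta\ge\mu_{(\lceil\beta n'\rceil)}(A)$ on $\mathcal G$, so at most $\beta n'$ arms have mean above $\theta$. Since $N\ge n'$, these receive at most $\beta n'\tau\le2\beta N/\nu=\eta N$ pulls. The two versions of Step 3 therefore coincide on $\mathcal G$.

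*Good arms survive.* Condition on $A$ and $\theta$, with $\mu_{(m')}(A)\ge\alpha$. Let $F$ be the event that the unlimited version keeps fewer than $r$ of the $m'$ best arms of $A$.

Suppose that $\alpha-\theta>s$. To be dropped at its $t$-th pull, one of these arms must have $\sum_{i\le t}(\mu_a-X_i)\ge h+t(\alpha-\theta-s)$. By (1), it is dropped with probability at most $e^{-8h(\alpha-\theta-s)}$, independently of the other arms. The event $F$ requires $m'-r+1\ge(1-\eta)m'$ such drops. Moreover, $\binom{m'}{r-1}\le(e/\zeta)^{\zeta m'}\le e^{\eta L}$. Hence
$$\mathbb P(F\mid A,\theta)\le e^{\eta L-\gamma(\alpha-\theta-s)}.$$
This inequality is trivial when $\alpha-\theta\le s$.

On $\mathcal G\setminus F$ we have $v\ge v_1\ge\alpha$, and we always have $v\ge\theta$. The expectation in the lemma is therefore at most $1+e^{\gamma s+\eta L}$. ∎

Let $W=R+H$. Algorithm $\mathcal R_2$ runs $\mathrm{SCREEN}(s)$ and then $\mathrm{FINISH}(S,\xi,b)$, with
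$$s=\epsilon\Big(\eta+\frac R{2W}\Big),\qquad b=\frac{LW}{2\epsilon^2}.$$

**Theorem 3.6.** *For Q-F and Q-P, $B^*\le(1+o(1))\Phi$ as $\min\{n,1/\epsilon,1/\delta\}\to\infty$, uniformly in $\rho$.*

**Proof.** Fix $\eta$. In the stated limit $H\to\infty$, so we may assume $\epsilon\le\eta^4$ and $10/\sqrt H\le\eta$. Our choices give
$$\gamma s=2\eta L+\frac{LR}W,\qquad\frac{\gamma^2H}{8b}=\frac{LH}W,\qquad\gamma\xi=2\eta L .$$
On $\mathcal G$ we have $\alpha-\mu_o\le(\alpha-v)+3\xi+(\bar\mu(S)-\mu_o)$. Apply Lemma 3.3 conditionally on all the randomness of the screening stage, and then Lemma 3.5:
$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal T}\,e^{\gamma(\alpha-\mu_o)}\big]\le2\exp\Big(\gamma s+4\gamma\xi+2\eta L+\frac{LH}W\Big)=2e^{(1+12\eta)L}.$$
By Markov's inequality,
$$\mathbb P\{\mu_o<\alpha-(1+7\eta)\epsilon\}\le2\delta^{1+2\eta}+9\delta^2,$$
which is at most $\delta$ once $\delta$ is small enough in terms of $\eta$.

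Since $s\ge\epsilon R/(2W)$, the number of pulls never exceeds
$$(1+O(\eta))\frac{LRW}{2\epsilon^2}+\frac{LHW}{2\epsilon^2}+O_\eta\Big(\frac{LH^{3/2}}{\epsilon^2}\Big)\le\Big(1+O(\eta)+O_\eta(H^{-1/2})\Big)\frac{LW^2}{2\epsilon^2}.$$
Recall that $W\le R+\Lambda+4$. Running $\mathcal R_2$ with $\epsilon/(1+7\eta)$ in place of $\epsilon$ therefore solves the problem with at most $(1+O(\eta)+o(1))\Phi$ pulls. As $\eta$ was arbitrary, the theorem follows. ∎

### 3.3 Lower bounds

Two reductions let us choose convenient values of $n$ and $m$. Both preserve bounds on the number of pulls.

**(a)** An algorithm for Q-P solves Q-F with parameters $(n',m')$ whenever $m'/n'>\rho$. Take $P_{\mathcal A}$ uniform on the $n'$ arms. The quantile in Definition 2 is then at least the $m'$-th largest mean.

**(b)** An algorithm for Q-F with parameters $(n,m)$ solves Q-F with parameters $(n',m')$ whenever $\lfloor n/n'\rfloor m'\ge m$. Give it a list of $n$ arms containing at least $\lfloor n/n'\rfloor$ copies of each of the $n'$ arms.

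Let $\mathrm{kl}$ denote Bernoulli relative entropy. The first bound is the usual change of measure, with its constant retained.

**Lemma 3.7.** *For Q-F and Q-P,*
$$E^*\ge(1-4\epsilon^2)\,\frac{(1-\rho)L-\ln2}{2\rho\epsilon^2}.$$

**Proof.** Consider Q-F with any $m<n$. Under $\mathbb P_0$, all arms are Bernoulli with mean $1/2$. Under $\mathbb P_G$, the arms in a set $G$ of size $m$ instead have mean $1/2+\epsilon'$, where $\epsilon<\epsilon'<1/2$. Let $T_G$ count the pulls of arms in $G$, and let $o$ be the output.

Correctness gives $\mathbb P_G\{o\notin G\}\le\delta$. The chain rule and data processing (Kaufmann, Cappé, and Garivier 2016, Lemma 1) give
$$\mathbb E_0[T_G]\,\mathrm{kl}(\tfrac12,\tfrac12+\epsilon')\ge\mathrm{kl}\big(\mathbb P_0\{o\notin G\},\mathbb P_G\{o\notin G\}\big)\ge\mathbb P_0\{o\notin G\}L-\ln2 .$$
Average over all $G$, let $\epsilon'\downarrow\epsilon$, and use $\mathrm{kl}(\frac12,\frac12+\epsilon)\le2\epsilon^2/(1-4\epsilon^2)$. For Q-P, apply (a) with $m'/n'\downarrow\rho$. ∎

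The second bound uses an artificial environment in which every arm deteriorates as it is pulled. We explain each run by a genuine instance on which the answer is wrong. Lightly pulled arms conceal the good arms, and heavily pulled arms account for the deterioration. These two costs fall on disjoint pulls, which is why $R$ and $\Lambda$ add.

**Lemma 3.8.** *Let $\eta\in(0,1/10]$, $n\ge\eta^{-2}$ and $m\le0.8n$. If an algorithm solves Q-F and never makes more than $B>0$ pulls, then*
$$B\ge e^{-9\eta}(1-5\epsilon^2)\,\frac{L-2\eta^{-1}n\ln n}{2\epsilon^2}\Big(\sqrt{n/m}+\ln(\eta^2n)\Big)^2 .$$

**Proof.** Define
$$\kappa=\frac{(1+\eta)\epsilon}{\sqrt{n/m}+\ln(\eta^2n)},\qquad x=\kappa\sqrt{n/m},\qquad y=\kappa\ln(\eta^2n),$$
so that $x+y=(1+\eta)\epsilon$. With $t_0=B/(\eta n)$ and $t_1=\eta B$, set
$$g_t=\frac12-\kappa\ln\frac{\min\{\max\{t,t_0\},t_1\}}{t_0}\ \in\ \Big[\frac12-y,\frac12\Big].$$
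Let $\bar g_T$ be the average of $g_1,\dots,g_T$. Let $\mathbb Q$ be the law of a run in which the $t$-th pull of each arm is an independent Bernoulli variable with mean $g_t$. The budget also holds under $\mathbb Q$, because every finite binary reward sequence is possible when all arms are fair coins.

*Assigning an instance to each run.* Let $T_a$ be the final pull counts and $o$ the output. Call an arm $a\ne o$ *light* if $T_a\le t_0$, and *heavy* otherwise. There are at most $\eta n$ heavy arms, and hence at least $(1-2\eta)n\ge m$ light arms. Assign Bernoulli means as follows.

- The $m$ least-pulled light arms get mean $1/2+x$, with ties broken by index. The other light arms get mean $1/2$.
- A heavy arm $a$ gets $\bar g_{T_a}$, rounded up to the grid $\{1/2-j\eta\kappa:j=0,1,\dots\}$.
- The arm $o$ gets mean $1/2-y$.

Since $x+y>\epsilon$, the output is wrong for the assigned instance. At most $3+\eta^{-1}\ln n\le n$ different means can occur, so at most $n^n$ instances are ever assigned.

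*The assigned instance fits the run.* We claim that
$$\Delta:=\sum_a\sum_{t\le T_a}(g_t-\mu_a)^2\le(1+5\eta)\kappa^2B.\tag{3}$$
Suppose the light arms receive $B_1$ pulls in total and the heavy arms receive $B_2$. The $m$ least-pulled light arms receive at most $mB_1/((1-2\eta)n)$ pulls. So the light arms contribute at most $\kappa^2B_1/(1-2\eta)$.

For the heavy arms, let $\sigma_T=\sum_{t\le T}(g_t-\bar g_T)^2$. For $t\le T$ we have $0\le g_t-g_T\le\kappa\ln(T/t)$. Since $T!\ge T^Te^{1-T}$, it follows for $T\ge2$ that
$$0\le\bar g_{T-1}-g_T\le\frac\kappa{T-1}\ln\frac{T^T}{T!}\le\kappa .$$
The average minimises the sum of squared deviations, so $\sigma_T\le\sigma_{T-1}+(\bar g_{T-1}-g_T)^2$. Thus $\sigma_T\le\kappa^2T$. Including the rounding, the heavy arms contribute at most $(1+\eta^2)\kappa^2B_2$.

The arm $o$ contributes at most $\kappa^2\int_0^{t_1}\ln^2(t_1/t)\,dt=2\eta\kappa^2B$. As $B_1+B_2\le B$, this proves (3).

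*Change of measure.* Some fixed instance $\mu$ is assigned on an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge n^{-n}$. Correctness gives $\mathbb P_\mu(\mathcal E)\le\delta$. Let $p_i$ and $q_i$ be the conditional means of the $i$-th reward $X_i$ under $\mathbb P_\mu$ and $\mathbb Q$, respectively. Then
$$\ln\frac{d\mathbb Q}{d\mathbb P_\mu}=\sum_i\mathrm{kl}(q_i,p_i)+\sum_ic_i(X_i-q_i),\qquad c_i=\ln\frac{q_i(1-p_i)}{p_i(1-q_i)}.$$
All these means lie within $1.1\epsilon$ of $1/2$. On that interval $p(1-p)\ge1/(4\omega)$, where $\omega=1/(1-5\epsilon^2)\le64/59$. Therefore
$$\mathrm{kl}(q_i,p_i)\le2\omega(q_i-p_i)^2,\qquad c_i^2\le20(q_i-p_i)^2 .$$

Because $\mu$ is fixed, each $c_i$ is determined by the past. Apply (1) under $\mathbb Q$ with $w=\eta/8$ and $u=\eta^{-1}\ln(2n^n)$. On a subset of $\mathcal E$ of $\mathbb Q$-probability at least $1/(2n^n)$, the log-likelihood ratio is at most $u+(2\omega+3\eta)\Delta$. By (3),
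$$\delta\ge\frac1{2n^n}\exp\big(-u-(2\omega+3\eta)(1+5\eta)\kappa^2B\big).$$
Take logarithms. The lemma follows from $u+\ln(2n^n)\le2\eta^{-1}n\ln n$ and $(2\omega+3\eta)(1+5\eta)(1+\eta)^2\le2\omega e^{9\eta}$. ∎

**Theorem 3.9.** *For Q-F and Q-P, $B^*=\Omega(\Phi)$. Moreover, $B^*\ge(1-o(1))(1-5\epsilon^2)\Phi$ as $\Lambda\to\infty$, uniformly in all the parameters.*

**Proof.** Fix $\eta\in(0,1/10]$ and let $\Lambda$ be large in terms of $\eta$. Recall that $n,L\ge e^\Lambda$.

If $\Lambda\le\eta R$, then $\rho\le\eta^2/\Lambda^2$ and $R+\Lambda\le(1+\eta)R$. Lemma 3.7 gives $B^*\ge(1-O(\eta))(1-5\epsilon^2)\Phi$.

Otherwise $\rho>\eta^2/\Lambda^2$. Put $n'=\lfloor e^\Lambda/\Lambda^2\rfloor$ and $m'=\lceil(1+\eta)\rho n'\rceil$. Reduction (a) applies for Q-P. Reduction (b) applies for Q-F, since $n/n'\ge\Lambda^2$ gives $(1+\eta)\lfloor n/n'\rfloor\ge n/n'$.

As $\rho n'\to\infty$, we have $m'\le(1+2\eta)\rho n'\le0.6n'$. Also $n'\ln n'\le L/\Lambda$ and $\ln(\eta^2n')\ge(1-\eta)\Lambda$. Lemma 3.8, applied to $(n',m')$, again gives $B^*\ge(1-O(\eta))(1-5\epsilon^2)\Phi$.

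This proves the second claim, and also the first when $\Lambda$ exceeds a universal constant. For smaller $\Lambda$ we have $\Phi=O(L/(\rho\epsilon^2))$. Lemma 3.7 then suffices, because $(1-\rho)L-\ln2\ge L/4$. ∎

## 4 Sequential Stopping for Q-F and Q-P

An algorithm that may occasionally run long can replace FINISH by repeated testing.

> **Algorithm 3: $\mathrm{VERIFY}(S,v,\xi)$**
>
> Make up to $\lceil3L\rceil$ trials. In each, select an arm by $\mathrm{TOP}(S,1,\xi,2)$ and pull it $\lceil L/\xi^2\rceil$ more times. Return it if the average of these rewards is at least $v-5\xi$. If no trial returns an arm, return any arm of $S$.

**Theorem 4.1.** *For Q-F and Q-P, $E^*=\Theta(L/(\rho\epsilon^2))$. As $\rho,\epsilon,\delta\to0$ at arbitrary relative rates, $E^*=(1+o(1))L/(2\rho\epsilon^2)$.*

**Proof.** Lemma 3.7 gives both lower bounds.

For the upper bounds, let $(S,v)$ come from SHORTLIST or SCREEN. Since $|S|\le10L$, each trial costs $O(L/\xi^2)$ pulls. Suppose that $\bar\mu(S)\ge v-3\xi$, which fails with probability at most $8\delta^2$. Then each trial returns an arm with probability at least $(1-e^{-2})(1-\delta^2)\ge1/2$. It returns an arm with mean below $v-6\xi$ with probability at most $\delta^2$.

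In this case, VERIFY makes at most two trials on average. Its output has mean below $v-6\xi$ with probability at most $2\delta^2+2^{-3L}\le3\delta^2$. Unconditionally, the expected number of trials is at most $2+8\delta^2\lceil3L\rceil=O(1)$.

Using SHORTLIST with $\xi=\epsilon/6$ gives mistake probability at most $6\delta^2\le\delta$, with $O(L/(\rho\epsilon^2))$ expected pulls.

For the constant, use $\mathrm{SCREEN}(\epsilon/2)$, for which $\gamma s=L$ and $\xi=\eta\epsilon$. By Lemma 3.5 and Markov's inequality,
$$\mathbb P\big(\mathcal G\cap\{\alpha-v\ge(1+\eta)\epsilon\}\big)\le2\delta^{1+\eta}.$$
The output therefore has mean at least $\alpha-(1+7\eta)\epsilon$, except with probability $2\delta^{1+\eta}+11\delta^2$. This is at most $\delta$ for small $\delta$. The expected number of pulls is at most $(1+O(\eta)+O_\eta(\rho))L/(2\rho\epsilon^2)$. Rescale $\epsilon$ and let $\eta\to0$, as in Theorem 3.6. ∎

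**Corollary 4.2.** *As $\rho,\epsilon,\delta\to0$, we have $B^*/E^*=(1+o(1))(1+\sqrt\rho\,\Lambda)^2$.*

## 5 Conclusion

We have determined the optimal budget for Q-F and Q-P up to universal constants, together with its leading constant for many arms, small tolerance and high confidence. In particular, the lower bound of Roy Chaudhuri and Kalyanakrishnan (2017) can always be met in expectation, up to a constant factor. It can be met with a strict budget precisely when $\ln\min\{n,\ln(1/\delta)\}=O(1/\sqrt\rho)$.

Our results leave open the exact constant when $n$ or $\epsilon$ stays fixed. We have also made no attempt to optimise the lower-order terms of $\mathcal R_2$, which are large.
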